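\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}

\title{Algorithms of Gram--Schmidt type from a single splitting step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Wilson's theorem, in corrected form, on computing orthogonal decompositions of $d$-dimensional Hermitian forms over a division ring. One block identity yields all three algorithms. The first uses at most $d^3/3+O(d^2)$ additions and as many multiplications. The second uses $O(d^\omega)$ operations, for any admissible exponent $\omega>2$ of matrix multiplication. The third is in arithmetic $NC^3$ if the ring has finite dimension over its center; for arbitrary division rings we show that this is impossible. The fast recursion has no isotropic case, because the leading two thirds of an invertible Hermitian matrix always contain a large invertible principal submatrix.
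\end{abstract}

\maketitle

\section{Introduction}

Let $\Delta$ be a division ring, $\sigma$ an anti-automorphism of $\Delta$ with $\sigma^2=1$, and $s=\pm1$. Write $M^*=M^{\sigma t}$, so that $(MN)^*=N^*M^*$, and call a square matrix $B$ \emph{Hermitian} if $B=sB^*$. Such a matrix defines the form $uBv^*$ on row vectors, and a change of basis replaces $B$ by $ABA^*$. We seek a basis that is orthogonal apart from planes with matrix $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Throughout, $\omega\in(2,3]$ is any number such that $(n\times n)$-matrices over $\Delta$ can be multiplied in $O(n^\omega)$ operations. (If $\omega$ is to denote the infimum of such numbers, read $\omega+\varepsilon$, as usual.)

\begin{thm}\label{thm:main}
There are deterministic algorithms which take a Hermitian $(d\times d)$-matrix $B$ over $\Delta$, of rank $e=d-r$, and return an invertible matrix $A$ such that $ABA^*$ is a direct sum of $(1\times1)$-blocks and copies of $J$.
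\begin{enumerate}[(i)]
\item The first uses at most $e$ inversions, at most $\binom{d+1}{2}$ equality tests, and at most
\[
e^3/3+er(e+r/2)+O(d^2)\ \le\ d^3/3+O(d^2)
\]
additions. The same bound holds for its multiplications.
\item The second computes $A$ explicitly, and hence gives a straight line program for $A$, in $O(d^\omega)$ operations.
\item The third consists of $O(\log d)$ parallel rounds of finding row bases, inverses and products of matrices. If $\Delta$ has finite dimension over its center, it takes time $O(\log^3d)$ on $d^{O(1)}$ processors.
\end{enumerate}
\end{thm}

This is the theorem of Wilson \cite[Theorem 1]{W}, with three changes. That statement has $\binom d2$ equality tests, and it places no condition on $\Delta$ in (iii). We show in Section \ref{sec:limits} that both assertions are false as printed. It also has $e^3/3+O(d^2)$ in (i), which agrees with our count when $r$ is bounded. For general $r$ we do not prove that bound. The algorithm of \cite{W} in fact has count $(d^3-r^3)/3+O(d^2)$, and ours is no larger. Section \ref{sec:limits} explains why the printed bound is unlikely to be attainable.

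Part (i) is classical symmetric elimination; see \cite{Smiley,DK,W}. The substance is in (ii) and (iii), where the obstacle is that the leading half of an invertible Hermitian matrix may be zero. Wilson meets it with a second recursive procedure for isotropic blocks, and uses five block congruences in all. Murray and Roney-Dougal \cite[Theorem 2.7]{MR}, who work over finite fields and follow \cite[Theorem 16.25]{BCS}, change basis through a sequence of lemmas until the leading half is invertible. Dumas and Pernet \cite{DP} give a fast factorization over fields that also reveals the rank profile matrix. The closest work is Solomonik's \cite[Algorithm 4.1]{Sol}, again over fields. For a matrix of order $n$ it recurses on the leading block of order about $2n/3$. If that block has rank below $n/3$, it takes a second branch, through a saddle-point matrix and a rectangular LU factorization.

We combine the ratio $2/3$, as in \cite{Sol}, with removing the radical first, as in \cite{W,MR}. The point is that the bad case then cannot occur: in an invertible matrix, the leading block of order $\lceil 2n/3\rceil$ has rank at least $n/3$. Any row basis of that block indexes an invertible principal submatrix. We split it off and recurse on both summands, and this is the whole algorithm.

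Arithmetic is exact. An \emph{operation} is an addition, subtraction, multiplication, inversion, equality test or application of $\sigma$ in $\Delta$. An algorithm may use finitely many constants from $\Delta$. Parallel algorithms run on a shared-memory machine in which each processor performs one operation per step. Rows are combined with scalars on the left and columns with scalars on the right, so row rank and column rank agree.

\section{Symmetric elimination}\label{sec:cubic}

Write $M[P,Q]$ for the submatrix of $M$ with rows $P$ and columns $Q$, and put $B[P]=B[P,P]$. Call $P$ a \emph{pivot} of the Hermitian matrix $B$ if $C=B[P]$ is invertible; the empty set is allowed. Listing the indices in $P$ first, we have
\begin{equation}\label{eq:split}
\begin{bmatrix}I&0\\-Y&I\end{bmatrix}
\begin{bmatrix}C&X\\sX^*&Z\end{bmatrix}
\begin{bmatrix}I&0\\-Y&I\end{bmatrix}^*
=\begin{bmatrix}C&0\\0&S\end{bmatrix},
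\end{equation}
where $Y=sX^*C^{-1}$ and $S=Z-YX$. Indeed $YC=sX^*$ and $CY^*=X$. We call this \emph{splitting at $P$}. Both $C$ and $S$ are Hermitian, and $\rank B=|P|+\rank S$. Let $E$ be the change of basis in \eqref{eq:split}, including the reordering. If $A_C$ and $A_S$ decompose $C$ and $S$ as in Theorem \ref{thm:main}, then $(A_C\oplus A_S)E$ decomposes $B$. So an algorithm only has to choose pivots, and the first one chooses small pivots.

\medskip
\noindent\texttt{Eliminate}$(B)$: if $B$ is empty, stop. Otherwise scan its first row.
\begin{enumerate}[(I)]
\item \textbf{[Zero row]} If the row is zero, then $B=[0]\oplus S$. Continue with $S$.
\item \textbf{[Pivot]} Otherwise let $\beta=B_{1j}$ be its first nonzero entry. Split at $P=\{1,j\}$, which is a single index if $j=1$. If $j>1$, finish $C$ by (III). Continue with $S$.
\item \textbf{[Plane]} Here $C=\left[\begin{smallmatrix}0&\beta\\s\beta^\sigma&\gamma\end{smallmatrix}\right]$. If $\gamma\ne0$, split $C$ at its second index. If $\gamma=0$, multiply the first basis vector by $\beta^{-1}$ to obtain $\left[\begin{smallmatrix}0&1\\s&0\end{smallmatrix}\right]$. This is $J$ unless $s=1\neq-1$. In that case the sum and difference of the two basis vectors give $[2]\oplus[-2]$.
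\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The matrix $C$ in (II) is $[\beta]$, or becomes triangular with diagonal $\beta,s\beta^\sigma$ when its columns are exchanged. So $P$ is a pivot, and the algorithm is correct. The only scalars inverted are $\beta$ and possibly $\gamma$, since $(\beta^\sigma)^{-1}=(\beta^{-1})^\sigma$. The pivot sizes sum to $e$, so there are at most $e$ inversions. On a matrix of order $n$, a step removes one index with at most $n$ tests, or two indices with at most $n+1\le n+(n-1)$ tests. This gives at most $\binom{d+1}2$ tests.

We store only upper triangles, and we build $A$ by applying each row operation to a matrix that starts as $I$. Suppose the pivots so far contain $p$ indices, and the current order is $n\le d-p$. The row of $A$ for a remaining index is supported on that index and the $p$ earlier ones. So a step of type (II) needs $|P|\,np+O(d)$ multiplications to update $A$. It needs $|P|\,n^2/2+O(d)$ to form $S$, and $O(d)$ for everything else. The same counts hold for additions. Since $n^2/2+np\le(d^2-p^2)/2$, the total of either kind is at most
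\[
\sum_{p=0}^{e-1}\frac{d^2-p^2}{2}+O(d^2)=\frac{ed^2}{2}-\frac{e^3}{6}+O(d^2).
\]
Substituting $d=e+r$ gives the stated bound, and $ed^2/2-e^3/6\le d^3/3$ because $e\le d$.
\end{proof}

\section{Fast and parallel methods}\label{sec:fast}

Large pivots come from the next lemma. Its first assertion is classical over fields; compare \cite[Section 8.9]{GR}. By a \emph{row basis} of a matrix we mean a set of indices whose rows form a basis of the row space.

\begin{lem}\label{lem:pivot}
Let $B$ be Hermitian of order $n$, and let $P$ be a row basis of its leading $(k\times k)$-block $H$. Then $P$ is a pivot of $B$. If $B$ is invertible, then $2k-n\le|P|\le k$.
\end{lem}

\begin{proof}
Since $H=sH^*$, the columns of $H$ indexed by $P$ span all its columns. This remains true when we keep only the rows in $P$. Those rows form a matrix of rank $|P|$, so $B[P]$ has rank $|P|$. For the second assertion, $H$ arises from $B$ by deleting $n-k$ rows and $n-k$ columns, and each deletion lowers the rank by at most one.
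\end{proof}

\noindent\texttt{Divide}$(B)$:
\begin{enumerate}[(I)]
\item \textbf{[Radical]} Split at a row basis of $B$. Then $S$ has rank $0$, so $S=0$. Apply (II) to $C$.
\item \textbf{[Invertible matrix of order $n$]} If $n\le2$, call \texttt{Eliminate}. Otherwise split at a row basis of the leading block of order $\lceil2n/3\rceil$, and apply (II) to both $C$ and $S$.
\end{enumerate}

\medskip
By Lemma \ref{lem:pivot}, every split is at a pivot. In (II) both summands are again invertible, and for $n\ge3$ we have $n/3\le|P|\le\lceil2n/3\rceil\le4n/5$. So \texttt{Divide} is correct, and
\begin{equation}\label{eq:balance}
\text{the calls to (II) at depth $t$ have orders at most $(4/5)^td$, with sum at most $d$.}
\end{equation}
Apart from its recursive calls, each call needs one row basis, one inverse, $O(1)$ matrix products and $O(1)$ entrywise operations on matrices.

What remains is ordinary linear algebra, in which the form plays no part. The following lemma is standard over fields \cite{BH,IMH}. We include the usual proof to show that commutativity is not needed. It is the only place where we use $\omega>2$.

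\begin{lem}\label{lem:la}
Let $M$ be an $(m\times n)$-matrix over $\Delta$, with $1\le m\le n$. In $O(nm^{\omega-1})$ operations one can find a row basis $P$, a set $Q$ with $M[P,Q]$ invertible, and the inverse of $M[P,Q]$.
\end{lem}

\begin{proof}
If $m=1$, scan the row. Otherwise recurse on the upper $\lceil m/2\rceil$ rows to get $P_1$, $Q_1$ and $M[P_1,Q_1]^{-1}$. Use this inverse to subtract combinations of the rows $P_1$ from the lower rows, so that the resulting lower half $L$ vanishes in the columns $Q_1$. Recurse on $L$ to get $P_2$, $Q_2$ and $L[P_2,Q_2]^{-1}$. Put $P=P_1\cup P_2$ and $Q=Q_1\cup Q_2$. The rows $P$ span the row space of $M$. The row operations just performed make $M[P,Q]$ block triangular, with diagonal blocks $M[P_1,Q_1]$ and $L[P_2,Q_2]$. So $M[P,Q]$ is invertible, and $O(1)$ products give its inverse.

Outside the two recursive calls, the cost is $O(nm^{\omega-1})$, on cutting the matrices into square blocks. Depth $t$ of the recursion therefore costs $O(2^{-t(\omega-2)}nm^{\omega-1})$, and these costs form a convergent geometric series.
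\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Lemma \ref{lem:la} finds a row basis of any square matrix and the inverse of any invertible one. So a call of order $n$ in \texttt{Divide} costs $O(n^\omega)$, excluding its recursive calls. By \eqref{eq:balance}, the calls at depth $t$ together cost $O\bigl(d\,((4/5)^td)^{\omega-1}\bigr)$. The sum over $t$ is $O(d^\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Run \texttt{Divide}, performing all calls of the same depth at once. By \eqref{eq:balance} there are $O(\log d)$ depths, with at most $d$ calls at each. This proves the first assertion.

Over any field, the rank \cite{Mul} and the characteristic polynomial \cite{Ber} of a matrix of size at most $n\times n$ can be computed deterministically in time $O(\log^2n)$ on $n^{O(1)}$ processors. By the Cayley--Hamilton theorem, so can the inverse.

Let $\Delta$ have finite dimension $m$ over its center $K$, and apply the regular representation $\rho:\Delta\to M_m(K)$ to matrices entrywise. Then $\rho(M^{-1})=\rho(M)^{-1}$ for invertible $M$. Also $\rank\rho(M)=m\rank M$ for all $M$, as one sees by reducing $M$ to an identity matrix bordered by zeros. Since $\Delta$ is central simple, each $K$-linear map on $\Delta$ has the form $x\mapsto\sum_ia_ixb_i$. So passing between $M$ and $\rho(M)$ takes $O(1)$ operations per entry, and the same parallel bounds hold for rank and inverse over $\Delta$.

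For a row basis, select each $i$ for which the first $i$ rows have greater rank than the first $i-1$, computing all these ranks at once. Products and reordering take time $O(\log d)$. So each round takes time $O(\log^2d)$ on $d^{O(1)}$ processors.
\end{proof}

\section{Limits on the bounds}\label{sec:limits}

The proof of Theorem \ref{thm:main} is complete. This section accounts for the three differences from the statement in \cite{W}.

First, part (iii) needs some hypothesis on $\Delta$. The reason is Reutenauer's theorem on nested inversions. For a related lower bound on formula size, see \cite{HW}.

\begin{prop}
There is a division ring with involution over which, for even $d$, every algorithm that returns a matrix $A$ as in Theorem \ref{thm:main} needs parallel time at least $d/2-O(1)$, on any number of processors.
\end{prop}

\begin{proof}
Let $\Delta_0$ be the free $\mathbb Q$-algebra on countably many variables, and let $\Delta$ be its universal field of fractions. Reversal of words extends, by universality, to an involution $\sigma$ of $\Delta$. Let $\Delta_{h+1}$ be the subring generated by $\Delta_h$ and the inverses of its nonzero elements. These subrings are $\sigma$-stable, and their union is $\Delta$. Reutenauer's theorem says that an $(n\times n)$-matrix $X$ of distinct variables is invertible, and that no entry of $X^{-1}$ lies in $\Delta_{n-1}$ (\cite[Theorem 2.1]{Reu}; see also \cite[Corollary 4.2]{HS}).

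Suppose the constants of the algorithm lie in $\Delta_c$, and that it takes time $t$ on $B=\left[\begin{smallmatrix}0&X\\sX^*&0\end{smallmatrix}\right]$. Then $A$ and $D=ABA^*$ have entries in $\Delta_{c+t}$. The blocks of $D$ are scalars or $J$, so $B^{-1}=A^*D^{-1}A$ has entries in $\Delta_{c+t+1}$. But $X^{-1}$ is a block of $B^{-1}$. Hence $c+t+1\ge n=d/2$.
\end{proof}

Second, $\binom d2$ equality tests do not always suffice.

\begin{prop}
Let $\Delta$ be an algebraically closed field of characteristic $2$, let $\sigma=1$, and let $d=2$. No algorithm returns a matrix $A$ as in Theorem \ref{thm:main} using at most one equality test on every input.
\end{prop}

\begin{proof}
The inputs $B=\left[\begin{smallmatrix}\alpha&\beta\\\beta&\gamma\end{smallmatrix}\right]$ form an affine $3$-space. One test divides it into sets $\{f=0\}$ and $\{f\ne0\}$, for some polynomial $f$. All irreducible components of these sets have dimension at least $2$. On each component, the off-diagonal entry of $ABA^t$ is a regular function with values in $\{0,1\}$, so it is constant. But that entry equals $1$ exactly when $B$ is alternating and nonzero, that is, on the curve $\alpha=\gamma=0\neq\beta$. This is a contradiction.
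\end{proof}

Third, consider the count $e^3/3+O(d^2)$. On a generic symmetric matrix of rank $e$, the elimination in \cite{W} clears one row and column in matrices of orders $n=d,d-1,\dots,r+1$, at a cost of $n^2+O(n)$ each. These costs sum to
\[
(d^3-r^3)/3+O(d^2)=e^3/3+er(e+r)+O(d^2),
\]
which is at least our bound. Dropping the middle term would have a strong consequence.

\begin{prop}
Suppose that real symmetric matrices of order $d$ and rank $e$ can be decomposed as in Theorem \ref{thm:main} in $O(e^3+d^2)$ operations. Let $m=\lfloor n^{2/3}\rfloor$. Then $XY=Z$ can be decided deterministically in $O(n^2)$ operations, for real matrices $X,Y,Z$ of sizes $n\times m$, $m\times n$ and $n\times n$.
\end{prop}

\begin{proof}
Put $M=\left[\begin{smallmatrix}I&Y\\X&Z\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0&M\\M^t&0\end{smallmatrix}\right]$. Then $\rank B=2m+2\rank(Z-XY)$. Run the algorithm on $B$, and reject if it exceeds the $O(n^2)$ operations allowed for rank $2m$. Otherwise it returns $A$, and $ABA^t$ is diagonal because $J$ is not symmetric. Three matrix--vector products apply $ABA^t$ to the all-ones vector and so give its diagonal. Accept if exactly $2m$ entries are nonzero.
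\end{proof}

By a recent preprint of Chen \cite[Theorem 1]{Chen}, such a test would give this rectangular product border rank $O(n^2)$. The dual exponent of matrix multiplication would then be at least $2/3$, whereas it has been announced to equal $1/2$ (see the introduction of \cite{Rect}). We have not checked those claims, and nothing proved here depends on them.

\end{document}
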